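# Generic perturbation characterizations of constrained best approximation in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a separable Hilbert space $X$, let $S$ be a closed convex cone in a Banach space $Y$, and let $g:X\to Y$ be continuous and $S$-convex. Jeyakumar and Mohebi proved that the best approximation to every $x$ from the non-empty set
$$K:=C\cap\{x\in X:-g(x)\in S\}$$
is the best approximation from $C$ to a perturbation $x-l$, with $l$ a limit of $\varepsilon$-subgradients, exactly when the strong conical hull intersection property (strong CHIP) holds. We require the decomposition in the strong CHIP only on the quasi-relative interior of each normal cone. Under this strictly weaker condition, we obtain the same characterization on a dense open set of points $x$, with locally bounded perturbations. When $C$ is finite-dimensional, the condition is the ordinary CHIP. When $K$ is finite-dimensional, its generic form is also necessary, and we determine up to a meagre set, with no constraint qualification, which points admit a perturbation. The main tool is a generic nondegeneracy theorem for projections onto arbitrary closed convex subsets of $X$.

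*MSC:* 41A65; 41A29; 90C25; 54E52

*Keywords:* Conical hull intersection property; Perturbation property; Quasi-relative interior; Baire category; Constrained best approximation

## 1. Introduction

A single normal vector that fails to decompose is enough to destroy the strong CHIP. The theorems based on that property then do not say whether the perturbation method fails for a few points or for most of them. In this paper we show that, in a separable Hilbert space, failures outside the quasi-relative interiors of the normal cones affect only a nowhere dense set of points.

Put $D:=\{x\in X:-g(x)\in S\}$ and $K:=C\cap D$. The perturbation property at $x$ is the statement that, for $x_0\in K$,
$$x_0=P_K(x)\iff x_0=P_C(x-l)\ \text{ for some } l\in\widetilde M(x_0), \tag{1.1}$$
where $\widetilde M(x_0)$ is a cone of limits of $\varepsilon$-subgradients. Results of this type go back to Chui, Deutsch and Ward [5] and Deutsch, Li and Ward [6] for linear constraints. Convex inequalities are treated in [14]. Jeyakumar and Mohebi [9, Theorem 3.1] showed that (1.1) holds for all $x$ if and only if $\{C,D\}$ has the strong CHIP at $x_0$. Later extensions to nonconvex constraint functions [10,15] keep the strong CHIP. Facial reduction in $\mathbb R^n$ (see [16]) avoids it, but replaces the sets by faces.

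First, we keep $C$ and $\widetilde M$ unchanged and weaken the hypothesis to what we call the quasi-strong CHIP. By [9], some points $x$ must then be excluded. We prove that, for separable $X$, (1.1) holds on a dense open set, on which $l$ can be chosen locally bounded (Theorem 3.1). If $C$ or $D$ is finite-dimensional, the hypothesis is just the CHIP of [5], which is strictly weaker than the strong CHIP [1]. In Example 3.1 our theorem applies although the strong CHIP fails at $P_K(x)$ for all $x$ in a dense open set. We also give versions with exact Lagrange multipliers and in separable uniformly convex, uniformly smooth Banach spaces.

The proof rests on the fact that, for generic $x$, the residual $x-P_K(x)$ lies in the quasi-relative interior of the normal cone. The closest earlier result is due to Drusvyatskiy and Lewis [7]. Using Larman's solution [13] of a conjecture of Klee and Martin [12], they obtain this nondegeneracy for almost every $x\in\mathbb R^n$; see [2] for the semialgebraic case. Under the CHIP, their theorem gives (1.1) almost everywhere in $\mathbb R^n$. It does not give an open set, and its proof is finite-dimensional. Our argument is variational, and to our knowledge the infinite-dimensional result is new.

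Second, we ask what remains true with no constraint qualification. For finite-dimensional $K$, we describe the points satisfying (1.1) up to a meagre set (Theorem 4.1) and prove the converse of Theorem 3.1 (Theorem 4.2). This converse can fail when $K$ is infinite-dimensional.

Section 2 contains notation and known facts. Section 3 proves the nondegeneracy theorem and the perturbation theorems. Section 4 treats finite-dimensional $K$ and ends with examples on the role of the assumptions.

## 2. Preliminaries

Unless otherwise stated, $X$ is a separable real Hilbert space, $C$, $S$, $g$ are as in the abstract, and $K\ne\emptyset$. The cone $S$ may have empty interior. We write $P:=P_K$. For a closed convex set $A$, let $\sigma_A$ be its support function and $N_A(y)$ its normal cone at $y\in A$. Recall that
$$y=P_A(x)\iff x-y\in N_A(y). \tag{2.1}$$

Let $S^\oplus\subset Y^*$ be the positive dual cone of $S$, and write $\lambda g$ for $\lambda\circ g$. For $y\in D$, the cone $\widetilde M(y)$ consists of the weak\* limits of nets $l_\alpha\in\partial_{\varepsilon_\alpha}(\lambda_\alpha g)(y)$ with $\lambda_\alpha\in S^\oplus$, $\varepsilon_\alpha\to0$ and $(\lambda_\alpha g)(y)\to0$. By [9, Proposition 3.1 and Lemma 3.1], in any Banach space,
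$$\widetilde M(y)=N_D(y). \tag{2.2}$$
It contains the convex cone
$$M(y):=\bigcup\{\partial(\lambda g)(y):\lambda\in S^\oplus,\ (\lambda g)(y)=0\}.$$

For $y\in K$, put
$$Q(y):=N_C(y)+N_D(y)\subset N_K(y).$$
The pair $\{C,D\}$ has the *strong CHIP* at $y$ if $Q(y)=N_K(y)$. It has the *CHIP* at $y$ if $\operatorname{cl}Q(y)=N_K(y)$, that is, if the tangent cone of $K$ at $y$ is the intersection of those of $C$ and $D$.

For a convex set $A$, we denote by $\operatorname{ri}A$ its interior relative to its closed affine hull. The *quasi-relative interior* $\operatorname{qri}A$ consists of the $a\in A$ for which $\operatorname{cl}\operatorname{cone}(A-a)$ is a subspace. Equivalently, every continuous linear functional that attains its maximum over $A$ at $a$ is constant on $A$. The following facts are standard [3,17].

**Lemma 2.1.** *Let $A$ be a non-empty convex subset of a separable Banach space.*

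1. *If $A$ is closed, then $\operatorname{qri}A$ is dense in $A$.*
2. *If $\operatorname{ri}A\neq\emptyset$, then $\operatorname{ri}A=\operatorname{ri}\operatorname{cl}A=\operatorname{qri}\operatorname{cl}A$.*

A set is *residual* if its complement is meagre. A statement holds for *generic* $x$ if it holds on a residual set. The boundary $\operatorname{bd}A$ of a closed set is nowhere dense, and every Borel set differs from an open set by a meagre set [11].

Let $f$ be a continuously differentiable convex function on a Banach space $Z$. For $z\in Z$ and $W\subset Z$, define
$$F(z):=\{w\in Z:f'(w)=f'(z)\},\qquad [W]:=\{z\in Z:F(z)\cap W\ne\emptyset\}.$$
The sets $F(z)$ partition $Z$. Each is closed and convex, being the set of minimizers of $f-\langle f'(z),\cdot\rangle$. Let $\Omega$ be the set of points of lower semicontinuity of $F$. Thus $z\in\Omega$ if $[B]$ is a neighbourhood of $z$ for every open set $B$ that meets $F(z)$.

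We need the well-known paramonotonicity of gradients.

**Lemma 2.2.** *If $\langle f'(w)-f'(w'),w-w'\rangle\le0$, then $f'(w)=f'(w')$.*

**Proof.** The left side is the sum of the non-negative number $f(w')-f(w)-\langle f'(w),w'-w\rangle$ and the same expression with $w$ and $w'$ interchanged. Both therefore vanish, and so $w'$ minimizes $f-\langle f'(w),\cdot\rangle$. □

On the Hilbert space $X$ we always take $f(x):=\sup_{y\in K}\{\langle x,y\rangle-\frac12\|y\|^2\}$. Then $f'=P$, and by (2.1),
$$F(x)=Px+N_K(Px). \tag{2.3}$$

## 3. Generic perturbation properties

In this section we prove (1.1) on a dense open set. We begin with the condition that replaces the strong CHIP.

**Definition 3.1.** The pair $\{C,D\}$ has the *quasi-strong CHIP* at $y\in K$ if
$$\operatorname{qri}N_K(y)\subset N_C(y)+N_D(y).$$

**Proposition 3.1.** *At each $y\in K$, the strong CHIP implies the quasi-strong CHIP, which implies the CHIP. The last two are equivalent if $\operatorname{ri}Q(y)\neq\emptyset$. This holds in each of the following cases:*

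1. *$C$ or $D$ is finite-dimensional;*
2. *$N_C(y)$ and $N_D(y)$ are finite-dimensional;*
3. *$N_C(y)$ or $N_D(y)$ has an interior point.*

**Proof.** The first implication is obvious, and the second follows from Lemma 2.1(1). If the CHIP holds and $\operatorname{ri}Q(y)\ne\emptyset$, then $\operatorname{qri}N_K(y)=\operatorname{ri}Q(y)\subset Q(y)$ by Lemma 2.1(2).

In case (1), the convex cone $Q(y)$ contains $L^\perp$ for some finite-dimensional subspace $L$. Hence $Q(y)=(Q(y)\cap L)+L^\perp$ has non-empty relative interior. Cases (2) and (3) are clear. □

The next lemma is the key step. It says that if the sets $F(z')$ meet a bounded closed convex set for all $z'$ near $z$, then a segment from that set to $z$ can be prolonged beyond $z$ inside $F(z)$.

**Lemma 3.1.** *Let $f$ be a continuously differentiable convex function on a reflexive space $Z$. Let $W\subset Z$ be bounded, closed and convex, and let $z\in\operatorname{int}[W]$. Then there exist $w\in W\cap F(z)$ and $\theta>0$ such that $z+\theta(z-w)\in F(z)$.*

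**Proof.** Since $W$ is bounded, there is $\theta>0$ with $z+\theta(z-W)\subset[W]$. The continuous convex function
$$w\mapsto\theta f(w)+f\big(z+\theta(z-w)\big)$$
attains its minimum on the weakly compact set $W$. Let $w$ be a minimizer, and put $z':=z+\theta(z-w)$. The optimality condition is
$$\langle f'(w)-f'(z'),w'-w\rangle\ge0\qquad\forall\,w'\in W. \tag{3.1}$$
Because $z'\in[W]$, we can choose $w'\in W$ with $f'(w')=f'(z')$. Then (3.1) and Lemma 2.2 give $f'(w)=f'(z')$. So the convex set $F(z')$ contains $w$ and $z'$, and hence also $z=(z'+\theta w)/(1+\theta)$. Therefore $F(z)=F(z')$. □

**Proposition 3.2.** *Let $f$ be a continuously differentiable convex function on a separable reflexive space $Z$. Then $\Omega$ is residual, and $z\in\operatorname{qri}F(z)$ for every $z\in\Omega$. In particular, for any non-empty closed convex set $K\subset X$,*
$$x-P_K(x)\in\operatorname{qri}N_K(P_K(x))\quad\text{for generic }x\in X. \tag{3.2}$$

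**Proof.** For the first assertion we use the classical argument of Fort [8]. We claim that $[W]$ is closed for each closed ball $W$. Let $z_n\to z$ and $w_n\in F(z_n)\cap W$. We may assume that $w_n\to w\in W$ weakly. We have
$$f(w_n)-\langle f'(z_n),w_n\rangle=f(z_n)-\langle f'(z_n),z_n\rangle .$$
Since $f$ is weakly lower semicontinuous and $f'(z_n)\to f'(z)$ in norm, it follows that
$$f(w)-\langle f'(z),w\rangle\le f(z)-\langle f'(z),z\rangle.$$
Thus $w\in F(z)$, which proves the claim.

Let $W_1,W_2,\dots$ be the closed balls with positive rational radii and centres in a countable dense set. Suppose that $z$ lies outside the meagre set $\bigcup_j\operatorname{bd}[W_j]$. If an open set $B$ meets $F(z)$, then so does some $W_j\subset B$, and $z\in\operatorname{int}[W_j]\subset[B]$. Hence $z\in\Omega$.

Now let $z\in\Omega$ and $w_0\in F(z)$. For every closed ball $W$ of positive radius centred at $w_0$, we have $z\in\operatorname{int}[W]$. Lemma 3.1 gives $w\in W$ with $z-w\in\operatorname{cone}(F(z)-z)$. Letting the radius tend to zero, we obtain
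$$-(w_0-z)\in\operatorname{cl}\operatorname{cone}(F(z)-z).$$
This closed convex cone is therefore symmetric, so it is a subspace. Finally, (3.2) follows from (2.3). □

Call $l$ a *perturbation for $x$* if $l\in\widetilde M(Px)$ and $Px=P_C(x-l)$. Let $G$ be the set of points that have a perturbation, and $G_t$ the set of points that have one of norm at most $t$.

**Lemma 3.2.**

1. *The equivalence (1.1) holds for all $x_0\in K$ if and only if $x\in G$, and this happens if and only if $x-Px\in Q(Px)$. Each $x\in G$ has a unique perturbation $l(x)$ of least norm.*
2. *Let $l_n$ be a perturbation for $z_n$. Suppose that $Pz_n\to y$ in norm, and that $z_n\to z$ and $l_n\to l$ weakly. Then $Pz=y$, and $l$ is a perturbation for $z$. In particular, each $G_t$ is closed.*

**Proof.** (1) As in [9], (2.1) and (2.2) show that the right side of (1.1) means $x-x_0\in Q(x_0)$. This always implies $x_0=Px$, and the equivalences follow. The perturbations for $x$ form the closed convex set $N_D(Px)\cap(x-Px-N_C(Px))$, which has a unique element of least norm when it is non-empty.

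(2) Passing to the limit in the inequalities that define $l_n\in N_D(Pz_n)$ and $z_n-Pz_n-l_n\in N_C(Pz_n)$, we get $l\in N_D(y)$ and $z-y-l\in N_C(y)$. Hence $z-y\in N_K(y)$, and the first assertion follows. Closedness of $G_t$ then follows from the weak sequential compactness of closed balls. □

We can now prove the main result.

**Theorem 3.1.** *Let $X$ be a separable Hilbert space. Assume that $\{C,D\}$ has the quasi-strong CHIP at every point of $K$, or merely at $P_K(x)$ for generic $x$. Then there is a dense open set $O\subset X$ with the following properties.*

1. *For all $x\in O$ and $x_0\in K$,*
$$x_0=P_K(x)\iff x_0=P_C(x-l)\ \text{ for some }l\in\widetilde M(x_0).$$
2. *The least-norm perturbation $l(\cdot)$ is locally bounded on $O$, and it is norm continuous at each point of a residual subset of $O$.*

**Proof.** By (3.2) and the hypothesis, for generic $x$,
$$x-Px\in\operatorname{qri}N_K(Px)\subset Q(Px).$$
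So $G$ is residual by Lemma 3.2(1). With $t$ running through the positive rationals, put
$$O:=\bigcup_t\operatorname{int}G_t,\qquad R:=G\setminus\bigcup_t\operatorname{bd}G_t. \tag{3.3}$$
The sets $G_t$ are closed and cover $G$. Hence $R$ is residual and $R\subset O\subset G$. By Baire's theorem, the open set $O$ is dense. Assertion (1) and the local boundedness follow.

Let $x\in R$ and $x_n\to x$. For each rational $t>\|l(x)\|$ we have $x\in\operatorname{int}G_t$, and so $\limsup\|l(x_n)\|\le\|l(x)\|$. By Lemma 3.2(2), every weak subsequential limit of $l(x_n)$ is a perturbation for $x$. Its norm is at most $\|l(x)\|$, so it equals $l(x)$. Thus $l(x_n)\to l(x)$ weakly and the norms converge, which gives norm convergence. □

Combining Theorem 3.1 with Proposition 3.1, we obtain the following.

**Corollary 3.1.** *Suppose that $C$ or $D$ is finite-dimensional or, more generally, that $\operatorname{ri}Q(y)\ne\emptyset$ for all $y\in K$. If $\{C,D\}$ has the CHIP at every point of $K$, then the conclusions of Theorem 3.1 hold.*

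The perturbation property with exact subgradients holds for all $x$ precisely when $N_K(y)=N_C(y)+M(y)$ on $K$ (see [9, Theorem 3.4] and [14]). This condition can be weakened in the same way.

**Theorem 3.2.** *Let $X$ be a separable Hilbert space, and assume that $\operatorname{qri}N_K(y)\subset N_C(y)+M(y)$ for all $y\in K$. Then, for each $x$ in a dense open set, there exist $\lambda\in S^\oplus$ and $l\in\partial(\lambda g)(Px)$ such that*
$$(\lambda g)(Px)=0,\qquad P_K(x)=P_C(x-l).$$
*The multipliers $\lambda$ can be chosen locally bounded on that set.*

**Proof.** Let $\lambda\in S^\oplus$ satisfy $(\lambda g)(Px)=0$. By the subdifferential sum rule, a vector $l$ as in the statement exists if and only if
$$\tfrac12\|x-Px\|^2\le\tfrac12\|x-c\|^2+(\lambda g)(c)\qquad\forall\,c\in C. \tag{3.4}$$
For $t\in\mathbb N$, let $H_t$ be the set of $x$ for which such a $\lambda$ exists with $\|\lambda\|\le t$.

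Suppose that $x_n\in H_t$, with multipliers $\lambda_n$, and that $x_n\to x$. Let $\lambda$ be a weak\* cluster point of $(\lambda_n)$. Then $\lambda\in S^\oplus$, $\|\lambda\|\le t$, and (3.4) passes to the limit. Moreover,
$$|(\lambda_ng)(Px)|\le t\|g(Px)-g(Px_n)\|\to0,$$
so $(\lambda g)(Px)=0$. Thus $H_t$ is closed.

By (3.2) and the hypothesis, $\bigcup_tH_t$ is residual. Hence $\bigcup_t\operatorname{int}H_t$ is dense. □

The method also applies in spaces such as $L^p[0,1]$, $1<p<\infty$. In the next theorem, normal cones lie in $X^*$ and $J$ is the normalized duality map. Perturbations expressed through the duality map appear in [14].

**Theorem 3.3.** *Let $X$ be a separable, uniformly convex and uniformly smooth Banach space. Assume that $\{C,D\}$ has the quasi-strong CHIP at every point of $K$. Then, for all $x$ in a dense open set and all $x_0\in K$,*
$$x_0=P_K(x)\iff x_0=P_C\big(x_0+J^{-1}(J(x-x_0)-l)\big)\ \text{ for some }l\in\widetilde M(x_0).$$

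**Proof.** In such a space, $J$ is a homeomorphism onto $X^*$ and is uniformly monotone on bounded sets. Also, $P$ is continuous, and (2.1) holds with $J(x-y)$ in place of $x-y$. So the right side means $J(x-x_0)\in Q(x_0)$, which implies the left side.

On $Z=X^*$, let $f(z):=\sup_{y\in K}\{\langle z,y\rangle-\frac12\|y\|^2\}$. The supremum is attained at a unique point $y(z)$, characterized by $z-Jy(z)\in N_K(y(z))$. The map $y(\cdot)$ is locally bounded, and monotonicity of $N_K$ gives
$$\langle Jy(z)-Jy(z'),y(z)-y(z')\rangle\le\langle z-z',y(z)-y(z')\rangle .$$
Hence $y(\cdot)$ is continuous. It follows that $f$ is continuously differentiable, with $f'(z)=y(z)$ and $F(z)=Jy(z)+N_K(y(z))$.

The maps $z\mapsto(y(z),z-Jy(z))$ and $x\mapsto(Px,J(x-Px))$ are homeomorphisms of $X^*$ and $X$, respectively, onto the graph of $N_K$. Their inverses are $(y,u)\mapsto Jy+u$ and $(y,u)\mapsto y+J^{-1}u$. Proposition 3.2 therefore shows that, for generic $x$,
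$$J(x-Px)\in\operatorname{qri}N_K(Px)\subset Q(Px).$$
For $t\in\mathbb N$, consider the set of $x$ such that $J(x-Px)-l\in N_C(Px)$ for some $l\in N_D(Px)$ with $\|l\|\le t$. These sets are closed, as in Lemma 3.2(2), and their union is residual. The union of their interiors is the required set. □

Two of our examples use the following construction. Let $K_0$ be a bounded closed convex set in a separable Hilbert space $H$, and let $T\subset H\times[0,\infty)$. In $X=H\times\mathbb R$, take
$$g(y,s)=s,\qquad S=\{0\},\qquad C=\operatorname{cl}\operatorname{conv}\big((K_0\times\{0\})\cup T\big).$$
Then $D=H\times\{0\}$, with normal cone $\{0\}\times\mathbb R$. Call $u\in H$ *good* if, for some $t\geq0$,
$$\langle u,p\rangle-ts\le\sigma_{K_0}(u)\qquad\forall\,(p,s)\in T. \tag{3.5}$$
This inequality then holds on all of $C$. So if the good vectors are dense, then $K=K_0\times\{0\}$, and for $y\in K_0$,
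$$N_K(y,0)=N_{K_0}(y)\times\mathbb R,\qquad Q(y,0)=\{u\in N_{K_0}(y):u\text{ is good}\}\times\mathbb R. \tag{3.6}$$

**Example 3.1.** *The quasi-strong CHIP can hold at every point of $K$ while the strong CHIP fails at $P_K(x)$ for all $x$ in a dense open set.*

Let
$$A:=\{(a,b)\in\mathbb R^2:a\le1,\ (a-1)^2+b^2\le4\},\qquad v:=(1,2).$$
Then $0\in\operatorname{int}A$ and $N_A(v)=\mathbb R^2_+$, and $(0,1)$ is normal to $A$ only at $v$. Let $H=\ell^2(\mathbb N;\mathbb R^2)$, let $\iota_i$ embed $\mathbb R^2$ as the $i$th block, and put
$$K_0:=\prod_i2^{-i}A,\qquad T:=\big\{\big(2^{-i}\iota_i(v+(-r,r^2)),\,r^3\big):i\in\mathbb N,\ 0\le r\le1\big\}.$$

The zero vector is good. Let $u=(u_i)\ne0$. Then $\sigma_{K_0}(u)=\sum_i2^{-i}\sigma_A(u_i)>0$, so (3.5) holds for all large $i$, whatever $t\geq 0$ is. For each of the finitely many remaining $i$, there are two cases.

- If $2^{-i}\langle u_i,v\rangle<\sigma_{K_0}(u)$, then (3.5) holds for small $r$. It therefore holds for all $r$ once $t$ is large.
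- Otherwise $u=\iota_i(a,b)$ with $a,b\ge0$, and (3.5) reads $2^{-i}(-ar+br^2)\le tr^3$. This can be satisfied on $[0,1]$ exactly when $a>0$.

So the only vectors that are not good are $\iota_i(0,b)$ with $b>0$, and (3.6) applies. Such a vector is normal to $K_0$ at $y$ exactly when $y_i=2^{-i}v$. In that case it is not in $\operatorname{qri}N_{K_0}(y)$, because the first coordinate of the $i$th block is non-negative and non-constant on that cone. Hence the quasi-strong CHIP holds everywhere.

The strong CHIP fails at $Px$ whenever, for some $i$, the $i$th block of $x$ lies in $2^{-i}v+\operatorname{int}\mathbb R^2_+$. These $x$ form a dense open set. Using a single block gives a pair in $\mathbb R^3$ that satisfies the hypotheses of Corollary 3.1 but lacks the strong CHIP.

## 4. Generic dual conditions without a constraint qualification

In this section, apart from the closing examples and remark, $K$ is a finite-dimensional subset of the separable Hilbert space $X$. The sets $C$ and $D$ may both be infinite-dimensional. Let $L:=\operatorname{span}(K-K)$. By (2.3), $F(x)+L^\perp=F(x)$. Hence $\operatorname{ri}F(x)$ is non-empty, is dense in $F(x)$, and equals $\operatorname{qri}F(x)$.

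We first show that lower semicontinuity spreads along the sets $F(x)$.

**Lemma 4.1.** *Let $x\in\Omega$ and $z\in\operatorname{ri}F(x)$. Then $[U]$ is a neighbourhood of $z$ for every neighbourhood $U$ of $x$. Moreover, $z\in\Omega$.*

**Proof.** Write $z=(1-\theta)x+\theta w$ with $w\in\operatorname{ri}F(x)$ and $0<\theta<1$. Write $\operatorname{span}(F(x)-x)=E\oplus L^\perp$ with $E\subset L$. Let $V$ be the orthogonal complement of $E$ in $L$, and let $\pi$ be the orthogonal projection onto $E$.

The point $\pi w$ is interior, in $E$, to a simplex with vertices in $\pi F(x)$. By lower semicontinuity and convexity, $\pi F(x')$ contains a fixed neighbourhood of $\pi w$ for all $x'$ near $x$. Since $F(x')+L^\perp=F(x')$, there is $r>0$ such that
$$x'\in U\ \text{ and }\ F(x')\cap(w'+V)\neq\emptyset\quad\text{whenever }\|x'-x\|\le2r,\ \|w'-w\|\le2r. \tag{4.1}$$

Let $f_0(\cdot):=f(\cdot)-f(x)-\langle Px,\cdot-x\rangle$. This function is non-negative and vanishes exactly on $F(x)$. For $h\in X$ and $v\in V$, put
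$$\Phi_h(v):=(1-\theta)f_0(x+h+\theta v)+\theta f_0(w+h-(1-\theta)v).$$
We have $\Phi_0(0)=0$, while $\Phi_0>0$ on the compact set $\{v\in V:\|v\|=r\}$. So for all sufficiently small $h$, with $\|h\|\le r$, the minimum of $\Phi_h$ over $\{v\in V:\|v\|\le r\}$ is attained at some $v$ with $\|v\|<r$.

Put $x':=x+h+\theta v$ and $w':=w+h-(1-\theta)v$. The optimality condition says that $Px'-Pw'$ is orthogonal to $V$. By (4.1), there is $w''\in w'+V$ with $Pw''=Px'$. Then
$$\langle Pw''-Pw',w''-w'\rangle=0,$$
and Lemma 2.2 gives $Pw'=Px'$. Consequently $z+h=(1-\theta)x'+\theta w'\in F(x')$, and so $z+h\in[U]$.

Finally, let $B$ be an open set meeting $F(z)=F(x)$. Then $U:=[B]$ is a neighbourhood of $x$, and $[U]=[B]$. By the first assertion, $z\in\Omega$. □

The next lemma is of Kuratowski–Ulam type [11]. It is a category counterpart of the disintegration theorem of Caravenna and Daneri [4].

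**Lemma 4.2.** *If $R\subset X$ is residual, then $R\cap F(x)$ is residual, and hence dense, in $F(x)$ for generic $x$.*

**Proof.** It suffices to treat a dense open set $R$. As $X$ has a countable base and $\Omega$ is residual, it is enough to show that, for each open set $B$, the set
$$A_B:=(\Omega\cap[B])\setminus[B\cap R]$$
is nowhere dense.

Let $U$ be an open set containing a point $x\in A_B$, and choose $z\in B\cap\operatorname{ri}F(x)$. By Lemma 4.1, $[U]\cap B$ is a neighbourhood of $z$, so it contains some $z'\in R\cap\Omega$. Since $F(z')$ meets $U$, there is $x'\in U\cap\operatorname{ri}F(z')$. By Lemma 4.1 again, $x'\in\Omega$.

Now $F(x')$ meets the open set $B\cap R$ at $z'$. Hence $[B\cap R]$ is a neighbourhood of $x'\in U$, and it is disjoint from $A_B$. □

**Theorem 4.1.** *Let $X$ be a separable Hilbert space, and let $K$ be finite-dimensional. For generic $x\in X$, with $x_0=P_K(x)$, the following are equivalent:*

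1. *$x_0=P_C(x-l)$ for some $l\in\widetilde M(x_0)$;*
2. *all points of some neighbourhood of $x$ have perturbations of uniformly bounded norm;*
3. *$x-x_0\in\operatorname{cl}Q(x_0)$ and $\operatorname{ri}Q(x_0)\ne\emptyset$.*

**Proof.** Let $\widehat G:=\{x:x-Px\in\operatorname{cl}Q(Px)\}$. Since $G\cap F(x)=Px+Q(Px)$, we have
$$\widehat G=\bigcap_{j\in\mathbb N}\bigcup_{t\in\mathbb N}\{x:\ \|z-x\|\le1/j\ \text{ for some }z\in G_t\cap F(x)\}.$$
The sets in braces are closed, by Lemma 3.2(2) and weak compactness. So $\widehat G$ is Borel, and there is an open set $U$ whose symmetric difference $\widehat G\triangle U$ with $\widehat G$ is meagre. Put
$$R:=\Omega\setminus\Big((\widehat G\triangle U)\cup\bigcup_{t\in\mathbb N}\operatorname{bd}G_t\Big).$$
By Lemma 4.2, a generic $x$ belongs to $R$ and has $R\cap F(x)$ dense in $F(x)$. Fix such an $x$.

(1) ⇒ (2). We have $x\in G_t\setminus\operatorname{bd}G_t$ for some $t\in\mathbb N$.

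(2) ⇒ (3). Clearly $x-x_0\in Q(x_0)$. The set $\operatorname{int}G\cap\operatorname{ri}F(x)$ is non-empty and open in the closed affine hull of $F(x)$. It is contained in $x_0+Q(x_0)\subset F(x)$, and so $\operatorname{ri}Q(x_0)\ne\emptyset$.

(3) ⇒ (1). We have $x\in\widehat G\cap R\subset U$. Also,
$$U\cap R\cap F(x)\subset\widehat G\cap F(x)=x_0+\operatorname{cl}Q(x_0).$$
By density, $U\cap F(x)\subset x_0+\operatorname{cl}Q(x_0)\subset F(x)$. Since $x\in\operatorname{ri}F(x)$ by Proposition 3.2, it follows that $x-x_0\in\operatorname{ri}\operatorname{cl}Q(x_0)$. Lemma 2.1(2) gives $x-x_0\in Q(x_0)$, which is (1). □

If $C$ or $D$ is finite-dimensional, the second condition in (3) is automatic. In that case, a generic $x$ has a perturbation exactly when $x_0$ remains its best approximation after $C$ and $D$ are replaced by their tangent cones, translated to $x_0$.

We now obtain the converse of Theorem 3.1.

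**Theorem 4.2.** *Let $X$ be a separable Hilbert space, and let $K$ be finite-dimensional. The following are equivalent:*

1. *$\{C,D\}$ has the quasi-strong CHIP at $P_K(x)$ for generic $x$;*
2. *the equivalence (1.1) holds for all $x_0\in K$ and all $x$ in a dense open set.*

*If $C$ or $D$ is finite-dimensional, the quasi-strong CHIP in (1) can be replaced by the CHIP.*

**Proof.** (1) ⇒ (2) is contained in Theorem 3.1.

(2) ⇒ (1). Apply Lemma 4.2 to $\operatorname{int}G$. For generic $x$, the set $Px+Q(Px)=G\cap F(x)$ contains a dense, relatively open subset of $F(x)$. Since $\operatorname{ri}F(x)\neq\emptyset$, this gives $\operatorname{cl}Q(Px)=N_K(Px)$ and $\operatorname{ri}Q(Px)\ne\emptyset$. Now (1) follows from Proposition 3.1, as does the last assertion. □

We close by examining the assumptions.

**Example 4.1.** *In general, the CHIP cannot replace the quasi-strong CHIP in Theorem 3.1.*

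Let $C$ and $D$ be closed subspaces of $\ell^2$ with $C\cap D=\{0\}$ and $C^\perp+D^\perp$ not closed. Take $g=P_{D^\perp}$ and $S=\{0\}$. The CHIP holds, but $G=C^\perp+D^\perp$ is a proper subspace. It has empty interior, and it is meagre because the sets $G_t$ are closed. This also shows that the condition $\operatorname{ri}Q(x_0)\ne\emptyset$ cannot be dropped from Theorem 4.1.

**Remark 4.1.** Separability is also needed in Theorem 3.1. Let $\Gamma$ be uncountable, and replace the sets of Example 4.1 by $C\times\ell^2_+(\Gamma)$ and $D\times\ell^2(\Gamma)$. Vectors in $\ell^2(\Gamma)$ have countable support, so every normal cone of the intersection has empty quasi-relative interior. The quasi-strong CHIP then holds vacuously, while $G$ still has empty interior.

**Example 4.2.** *The implication (2) ⇒ (1) of Theorem 4.2 can fail for compact infinite-dimensional $K$.*

In the construction of Section 3, let $H=\ell^2(\{0,1,2,\dots\})$ and
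$$K_0:=\{y:|y_i|\le2^{-i}\text{ for all }i\},$$
$$T:=\{(p,r^2):0\le r\le1,\ p_0=1+r,\ |p_i|\le\max(2^{-i}-r,0)\text{ for }i\ge1\}.$$
For fixed $r>0$, the supremum of $\langle u,p\rangle-\sigma_{K_0}(u)$ over the admissible $p$ is at most
$$r\Big(|u_0|-\sum_{i\ge1}|u_i|\min(1,2^{-i}/r)\Big),$$
with equality if $u_0\ge0$. Letting $r\downarrow0$, we see that $u$ is good if $\sum_{i\ge1}|u_i|>|u_0|$, and is not good if $\sum_{i\ge1}|u_i|<u_0$. In particular, (3.6) applies.

Let $u$ be the $H$-component of $x-Px$. The set of $x$ with $\sum_{i\ge1}|u_i|>|u_0|$ is open. It contains every $x$ whose $H$-component is not in $\ell^1$, so it is dense. Thus (2) holds.

On the other hand, suppose that the zeroth coordinate of $x$ exceeds $1$, and write $Px=(y,0)$. Then $y_0=1$. Define $w_0:=2$. For $i\ge1$, put $w_i:=y_i$ if $|y_i|=2^{-i}$, and $w_i:=0$ otherwise. Then $w\in\operatorname{qri}N_{K_0}(y)$, but $w$ is not good because $\sum_{i\ge1}|w_i|\le1<w_0$. So the quasi-strong CHIP fails at $Px$ for all $x$ in a non-empty open set.
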